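\documentclass{article}
\usepackage{microtype,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Which Ad Auctions Can Be A/B Tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A publisher tries a change on some of its users to predict the revenue from launching it to all of them. Advertisers' budgets link the auctions together, so it is unclear when such a prediction is possible. We give a necessary and sufficient condition on the auction format. Call a format \emph{damped} if a bidder who raises its bid pays at least the total absolute change that it causes in the other bidders' payments. For damped formats, which include first-price auctions, budget-splitting has a finite-sample confidence interval for the long-term treatment effect. The interval has no unknown bias term and needs no stationarity or ergodicity. For every other monotone format, there are markets with very large budgets where a launch has a large effect, and yet no experiment on a given fraction $q<1$ of the users predicts its sign noticeably better than a coin toss. For second-price auctions, this happens even with i.i.d.\ sessions, fixed bids, and a constant number of advertisers. Among monotone deterministic auctions where only the winner pays, the only testable ones are first-price auctions, up to a relabeling of bids.
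\end{abstract}

\section{Introduction}

Before changing a reserve price, a publisher wants to know what the change will do to its revenue. A standard tool is the budget-split experiment \cite{lmk}. The users are divided at random, each budget is divided in the same proportions, and the two smaller markets run side by side. We ask when this experiment, or any other, can be trusted.

\subsection{Split markets and full launches}

Splitting budgets stops the two arms from interfering with each other. It does not ensure that either arm behaves like the full market. Liu, Mao and Kang \cite[Assumption~3]{lmk} assume that it does. Yu \cite{yu} models revenue as a stopped random walk, where the treatment changes both the users' trajectories and the advertisers' budgets. The confidence interval there contains the gap between the stationary revenues of the split and full markets. This gap is left unbounded, with the suggestion that it is negligible when users are numerous.

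We show that large numbers do not settle the matter. Sampling noise makes a campaign run out of money a little earlier or later. This changes what its competitors pay, and hence when they run out. Whether such errors grow depends on the payment rule.

\subsection{Damped payments}

In a first-price auction, a campaign that spends one more dollar takes at most one dollar of spending away from its competitors. Errors move between campaigns, but their total does not grow. In a second-price auction, a runner-up changes the winner's payment at no cost to itself. We prove that any excess of this kind, however small, lets a market compute a function of its own traffic and amplify the result into a constant fraction of revenue. The function can be chosen so that the full traffic determines it, while $99\%$ of the traffic says almost nothing about it.

\subsection{Application to ad auctions}

Suppose that a publisher runs second-price auctions and considers removing its reserve price. We construct markets with i.i.d.\ sessions where the removal either raises revenue by more than $30\%$ or lowers it by more than $30\%$. No experiment that treats half of the users can tell which, even with complete bid logs and any number of users.

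Section~\ref{sec:model} gives the model, and Section~\ref{sec:inf} gives the inference problem and the results. There are three contributions.
\begin{enumerate}
\item For damped formats, we bound the entire error of budget-splitting. Users may return, sessions may overlap, and campaigns may arrive, be replenished, and expire.
\item For all other monotone formats, we prove an impossibility result that covers every adaptive assignment of treatments to users and every estimator.
\item The resulting criterion singles out first-price auctions. When ads drive users away, it also gives the exact reserve price at which first-price auctions become testable.
\end{enumerate}

\section{Model}\label{sec:model}

A market has $d$ users and $m$ campaigns, which meet in auctions over $k$ days.

\subsection{Auction formats}

An \emph{auction} has finitely many seats. Each seat has a partially ordered set of bids, whose least element $\emptyset$ means abstaining. Given a bid profile $b$, the auction charges nonnegative payments, which may be random because of clicks or ties. Abstainers pay nothing. We choose the unit of money so that the payments sum to at most $1$.

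Let $\pi_i(b)$ be the expected payment of seat $i$. The auction is \emph{monotone} if each $\pi_i$ is nondecreasing in $b_i$. A \emph{format} $\mathcal F$ is a family of auctions, such as all second-price auctions with reserve prices.

\begin{definition}[Damping]
An auction is \emph{damped} if, for all profiles $b\le b'$ that differ only in one seat $j$,
\begin{align}\label{eq:damp}
\sum_{i\ne j}|\pi_i(b')-\pi_i(b)|\le \pi_j(b')-\pi_j(b).
\end{align}
A format is damped, or monotone, if all of its auctions are.
\end{definition}

Condition \eqref{eq:damp} holds whenever raising a bid never raises another seat's payment and never lowers the total. Hence first-price auctions with reserves, pay-your-bid position auctions, and all-pay auctions are damped. Second-price auctions are not: when the runner-up raises its bid slightly above the current price, only the left side is positive.

\subsection{Budgets and bidding}

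Campaign $j$ has a finite set $\Theta_j\subset(0,\infty)$ of \emph{checkpoints}, the largest of which is its budget. Its \emph{stage} is the number of checkpoints that its cumulative spend has reached. We write $\ell(S)$ for the vector of stages at the spend vector $S$, and put
\[
K=\sum_{j=1}^m|\Theta_j|\ \ge m .
\]

\begin{assumption}[Bidding]\label{as:bid}
A campaign's bid may depend arbitrarily on the time and the context. It depends on past auctions only through the campaign's own stage, and it is nonincreasing in that stage. A campaign that has reached its budget abstains.
\end{assumption}

The last payment may thus overshoot the budget by at most one unit. If campaigns simply bid until their money runs out, then $K=m$. A scheduled replenishment adds one checkpoint. Pacing against a spending plan is covered when spend is monitored on a grid.

\subsection{User trajectories and publisher revenue}

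A \emph{page} consists of an auction from $\mathcal F$, distinct campaigns in its seats, and their bids as functions of their stages. We cut the $k$ days into $n$ slots, fine enough that each slot $t$ can be reserved for one user $u(t)$. Under a given treatment, a slot is either empty or holds a page. The contents of a user's slots form that user's \emph{trajectory}.

\begin{assumption}[Users]\label{as:user}
Under each treatment, different users have independent trajectories with at most $L$ pages each. Every auction uses fresh internal randomness.
\end{assumption}

The number of impressions can be random and treatment-dependent, as in \cite{yu}. Trajectories need not be Markovian or identically distributed. They may also be deterministic, which is the finite-population setting. To let the displayed ads affect the rest of a session, we treat the session as a single auction (Corollary~\ref{cor:leave}).

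Let $r_t(\lambda)\in\mathbb R_+^m$ be the payments in slot $t$ when the stage vector is $\lambda$. A full launch of treatment $v$ produces the spends and the revenue
\begin{align*}
S_0=0,\qquad S_t=S_{t-1}+r_t(\ell(S_{t-1})),\qquad R(v)=\|S_n\|_1 .
\end{align*}
All markets below satisfy Assumptions~\ref{as:bid} and~\ref{as:user}.

\section{Inference}\label{sec:inf}

\subsection{Expected long-term treatment effect}

Following \cite{yu}, we compare a treatment $v$ with a baseline $w$ through
\[
\Delta=\E[R(v)-R(w)].
\]
Revenue is at most $dL$, and we measure errors on this scale.

\subsection{Experimental designs}

\emph{Budget-splitting} with share $q$ assigns each user independently to $v$ with probability $q$, and otherwise to $w$. Each campaign has one copy per arm, with its checkpoints multiplied by $q$ and by $1-q$, respectively. If the arms earn $R^A$ and $R^B$, the estimate is
\[
\hat\Delta=\frac{R^A}{q}-\frac{R^B}{1-q}.
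\]
Our lower bounds allow the experimenter much more.

\begin{definition}[$q$-experiment]
A \emph{$q$-experiment} knows the checkpoints, the owners of the slots, and all trajectories under $w$. It selects at most $qd$ users, adaptively and possibly at random. After selecting a user, it sees that user's whole trajectory under $v$, including the functions $r_t(\cdot)$. It then guesses the sign of $\Delta$.
\end{definition}

Such an experiment can replay the observed auctions under any budgets. It can therefore imitate any design that assigns $v$ to at most $qd$ users, whether budgets are shared or split.

\begin{definition}[Testability]
A format is \emph{testable} if, for some $q<1$, there is a $q$-experiment whose success probability tends to one along every sequence of markets with $L$ fixed, $K\log(8n)=o(d)$, and $\liminf|\Delta|/d>0$.
\end{definition}

\subsection{Main result: a format is testable exactly when it is damped}

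\begin{theorem}[Dichotomy]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\mathcal F$ be damped. For $q,\alpha\in(0,1)$, put
\[
\rho=\frac{K\log(8n)+\log(2/\alpha)}{d\,\min(q,1-q)}.
\]
In every market over $\mathcal F$, budget-splitting satisfies
\[
\Prob\Big(|\hat\Delta-\Delta|\le dL\,(6\sqrt\rho+16\rho)\Big)\ge1-\alpha .
\]
\item[(b)] Let $\mathcal F$ contain a monotone auction that is not damped. There is $c>0$, depending only on that auction, such that the following holds. For all $q,\delta\in(0,1)$ there are constants $m,L,C$ and, for every large $d$, a finite family of markets over $\mathcal F$ with $n=dL$ and $K\le C\log d$. Half of them have $\Delta>0$, each has $|\Delta|\ge c(1-q)dL$, and:
\begin{enumerate}
\item[(i)] in each market, $R(v)-R(w)$ has the sign of $\Delta$ with probability at least $1-\delta$;
\item[(ii)] on average over the family, every $q$-experiment guesses this sign with probability at most $\frac12+\delta$.
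\end{enumerate}
\end{enumerate}
In particular, a monotone format is testable if and only if it is damped.
\end{theorem}

Property (i) shows that the failure is not due to an erratic launch. The launch almost always moves revenue in the same direction, and only the experiment is uninformative.

\begin{remark}[Size of the experiment]
To resolve an effect of size $\epsilon_0dL$, it suffices to have on the order of $K\log(8n)/\epsilon_0^2$ users per arm. For this estimator, the dependence on $K$ is sharp up to the logarithm. Indeed, give each campaign a budget $d/m$ and its own $d/m$ single-page users at price $1$, and show no ads under $w$. If $q\le1/2$ and $qd/m$ is an integer, the absolute bias is
\[
\frac mq\,\E\big(qd/m-\mathrm{Bin}(d/m,q)\big)_+\asymp d\sqrt{K/(qd)}.
\]
\end{remark}

\begin{remark}[Many users do not remove the bias]
Apply (b) with $q=2/3$ and small $\delta$. An equal split gives $|\hat\Delta|\le2dL$. By (ii), its laws on the two halves of the family are within $2\delta+o(1)$ in total variation. Its bias is therefore of order $dL$ in some market. Repeating the experiment with fresh budgets does not reduce this bias.
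\end{remark}

Part (b) uses time-varying traffic and pacing, since it must handle every format. Second-price auctions, the format of \cite{yu}, need neither.

\begin{theorem}[Stationary second-price markets]\label{thm:spa}
Let $q,\delta\in(0,1)$ and $0<g<\frac{1-q}{1+q}$. There are constants $m,L$ and, for every large $d$, a finite family of second-price markets that satisfies (i) and (ii), with $|\Delta|\ge g\,\E R(w)>0$ in each market. Sessions are i.i.d. Each campaign has one budget, of order $d$, and uses time-invariant bids until it is spent. Treatment $v$ has reserve price zero, and $w$ has a positive reserve price.
\end{theorem}

\begin{corollary}[Only first prices]\label{cor:fpa}
Consider a monotone deterministic auction in which at most one seat pays. Let $\varphi_j(b_j)$ be the payment of seat $j$ when all others abstain. If the auction belongs to a testable format, then its revenue is $\max_j\varphi_j(b_j)$, paid by a seat that attains the maximum. If it is also a truthful single-item auction in which losers pay nothing, then its payments are those of posted prices offered in decreasing order.
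\end{corollary}

\begin{corollary}[Ad-averse users]\label{cor:leave}
Let a session have up to $N$ impressions, each sold at first price with reserve $p$ and bids at most $\bar b\ge p$. After each displayed ad, the user leaves with probability $\eta$. View the session as one auction, in which a seat bids on each impression that it targets. This format is testable if and only if
\[
p\ge\bar b\,\big(1-(1-\eta)^{N-1}\big).
\]
\end{corollary}

\begin{corollary}[Symmetric second-price markets]\label{cor:sym}
Suppose that campaigns only decide whether to enter. On each page, values are then drawn from an exchangeable distribution and submitted to a second-price auction with a common reserve and uniform tie-breaking. This format is damped, so Theorem~\ref{thm:main}(a) applies.
\end{corollary}

The proofs are in Appendix~\ref{sec:proofs}. For (a), a deterministic comparison shows that sampling errors add up without being amplified. A concentration bound over all possible stage paths then controls their sum. For (b), we hide a parity in the traffic, compute it with auctions, and amplify it.

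\section{Related Works}

Basse, Azari Soufiani and Lambert \cite{basse} studied how budgets bias auction experiments. Budget-splitting is due to \cite{lmk}, and our estimand and question come from \cite{yu}. Theorem~\ref{thm:main}(a) needs neither the ergodicity assumption nor the reordering of impressions used there. It also covers arriving and expiring advertisers, which \cite{yu} lists as an open problem. Other models of dynamic interference appear in \cite{farias,johari}.

Liao and Kroer \cite{lk} justify budget-splitting for static first-price pacing equilibria, through limit theorems with a fixed number of buyers and smoothness conditions. Conitzer et al.\ show that equilibrium revenue is Lipschitz in the budgets under first prices \cite{fppe}, and can be very sensitive under second prices \cite{sppe}. Afiouni and Kroer \cite{ak} extend first-price pacing results to more general payment rules.

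The closest dynamic result is Heymann's analysis of counterfactual simulation \cite{heymann}. It assumes random arrival order and a pairwise relative of \eqref{eq:damp}: removing a campaign raises each other campaign's spend by roughly at most $\gamma$ times its own. The error bound carries a factor $(1+\gamma)^m$, which is $2^m$ at the general first-price value $\gamma=1$. Summing over competitors, as in \eqref{eq:damp}, removes the exponential factor and turns out to be necessary.

Several ingredients are known. The link between column diagonal dominance and $\ell_1$ stability is classical \cite{coppel}; see also \cite{ct}. Second-price markets can encode circuits \cite{ckk,leme}, and autobidding dynamics can be chaotic \cite{chaos}. Those results concern computation and sensitivity in particular formats, whereas our lower bound is statistical and starts from an arbitrary violation of \eqref{eq:damp}. Hiding a parity is the XOR lemma of Sahai and Vadhan \cite{sv}. Corollary~\ref{cor:fpa} is in the spirit of Akbarpour and Li \cite{al}, who single out the first-price auction by credibility. We know of no earlier characterization of the formats that admit valid experiments.

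\section{Discussions}

Choosing a payment rule also determines what a publisher can learn from its experiments. With a damped rule, ordinary budget-splitting works in every market that has many users per checkpoint. With any other monotone rule, no user-level design has such a guarantee.

The hard markets are engineered, and we do not claim that they are typical. They show that a guarantee for second-price auctions must use a property of the particular market, as Corollary~\ref{cor:sym} does. The proof of (a) uses only the averaged condition \eqref{eq:mean} below, which is one such property.

Our model excludes bidders who learn from their competitors, and effects of a particular ad that outlast the session. It remains open to treat these, to handle metrics other than spend, and to characterize testability when only i.i.d.\ traffic and time-invariant bids are allowed.

\appendix

\section{Proofs}\label{sec:proofs}

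We use the central limit theorem for bounded triangular arrays and two standard inequalities.

\begin{theorem}[Bernstein and Hoeffding \cite{blm}]
Let $W$ be a sum of $N$ independent centered variables, and let $x>0$. If each is bounded by $b$ in absolute value and $\mathrm{Var}\,W\le V$, then $\Prob(W>\sqrt{2Vx}+2bx/3)\le e^{-x}$. If each lies in an interval of length $1$, then $\Prob(|W|>x\sqrt N)\le2e^{-2x^2}$.
\end{theorem}

\subsection{Comparison of two spend paths}

Put $f_t(\lambda)=\E r_t(\lambda)$, and let $\mathbf 1_j$ be the $j$th unit vector. Raising the stage of campaign $j$ weakly lowers its bid and leaves the other bids unchanged. For a damped format, averaging \eqref{eq:damp} over the page in slot $t$ therefore gives
\begin{align}\label{eq:mean}
\sum_{i\ne j}\big|f_t^i(\lambda)-f_t^i(\lambda+\mathbf 1_j)\big|\le f_t^j(\lambda)-f_t^j(\lambda+\mathbf 1_j).
\end{align}

\begin{lemma}[Errors are not amplified]\label{le:compare}
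Assume \eqref{eq:mean}. Let $S,S'$ start at $0$ and have increments in $[0,B]^m$. Write $\lambda_t=\ell(S_t)$ and $\lambda'_t=\ell(S'_t)$, and suppose that
\[
S_t-S_{t-1}=f_t(\lambda_{t-1})+e_t,\qquad S'_t-S'_{t-1}=f_t(\lambda'_{t-1}).
\]
Let $\mathcal I_j$ be the partition of $\{1,\dots,n\}$ into maximal intervals on which $t\mapsto(\lambda^j_{t-1},\lambda'^j_{t-1})$ is constant. Then $\sum_j|\mathcal I_j|\le3K$, and
\[
\|S_n-S'_n\|_1\le\sum_j\sum_{I\in\mathcal I_j}\Big|\sum_{t\in I}e^j_t\Big|+4BK .
\]
\end{lemma}

\begin{proof}
Stages never decrease, so $|\mathcal I_j|\le1+2|\Theta_j|$. The two stages agree on the first interval. Hence there are at most $m+2K\le3K$ intervals in all, and the stages differ on at most $2K$ of them.

Let $D_t=S_t-S'_t$ and $g_t=f_t(\lambda_{t-1})-f_t(\lambda'_{t-1})$. Define $\sigma^j_t$ as the sign of $\lambda^j_{t-1}-\lambda'^j_{t-1}$ if this is nonzero, and as the sign of $g^j_t$ otherwise. We claim that
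\begin{align}\label{eq:sign}
\sigma_t\cdot g_t\le0 .
\end{align}
Move from $\lambda'_{t-1}$ to $\lambda_{t-1}$ by unit steps, each in some coordinate $j$ and in the direction $\sigma^j_t$. If a step changes $f_t$ by $z$, then \eqref{eq:mean} gives $\sigma_t^jz^j=-|z^j|$ and $\sum_{i\ne j}|z^i|\le|z^j|$. So $\sigma_t\cdot z\le0$, and summing over the steps proves \eqref{eq:sign}.

Now take $I=\{a+1,\dots,b\}\in\mathcal I_j$. If the stages agree on $I$, the triangle inequality gives
\begin{align}\label{eq:interval}
|D^j_b|-|D^j_a|\le\sum_{t\in I}\sigma^j_tg^j_t+\Big|\sum_{t\in I}e^j_t\Big|.
\end{align}
Suppose that they differ, with sign $\sigma$. A higher stage means a higher spend, so $\sigma D^j_t>0$ for $a\le t<b$. Thus $|D^j_a|=\sigma D^j_a$ and $\sigma D^j_b\ge-B$. The latter implies $|D^j_b|\le\sigma D^j_b+2B$, so \eqref{eq:interval} holds with $2B$ added on the right. Sum over all $j$ and $I$, and apply \eqref{eq:sign}.
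\end{proof}

\subsection{Concentration of one arm}

Fix a treatment. Define a deterministic path by $\bar S_0=0$ and $\bar S_t=\bar S_{t-1}+f_t(\ell(\bar S_{t-1}))$. Let $\psi(x)=\sqrt{2x}+4x$.

\begin{lemma}[One arm]\label{le:arm}
Assume \eqref{eq:mean}. Let $q\hat S_t$ be the spend vector in an arm with share $q\in(0,1]$. For every $y>0$, with probability at least $1-e^{-y}$,
\[
\|\hat S_n-\bar S_n\|_1\le dL\,\psi\Big(\frac{K\log(8n)+y}{qd}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z_u$ indicate that user $u$ is in the arm. The checkpoints are scaled by $q$, so the arm's stage vector is $\lambda_t=\ell(\hat S_t)$. Lemma~\ref{le:compare} applies to $\hat S$ and $\bar S$, with $B=1/q$ and
\[
e_t=q^{-1}Z_{u(t)}\,r_t(\lambda_{t-1})-f_t(\lambda_{t-1}).
\]
A stage path $(\lambda_0,\dots,\lambda_{n-1})$ is determined by when, if ever, each checkpoint is reached. So there are at most $n^K$ such paths. Since $\bar S$ is deterministic, each path determines the partitions $\mathcal I_j$. There are at most $8^K$ ways to attach signs to their intervals.

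Fix a deterministic path $\lambda$ and such signs, and let $s^j_t$ be the sign of the interval of $\mathcal I_j$ that contains $t$. With $e_t$ evaluated along this path,
\[
\sum_ts_t\cdot e_t=\sum_u(W_u-\E W_u),\qquad W_u=\frac{Z_u}{q}\sum_{t:\,u(t)=u}s_t\cdot r_t(\lambda_{t-1}).
\]
The $W_u$ are independent, with $|W_u|\le L/q$ and $\E W_u^2\le L^2/q$. Take $x=K\log(8n)+y$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$ all these sums are at most
\[
L\sqrt{2dx/q}+\frac{4Lx}{3q}.
\]
This includes the realized path with its maximizing signs. Finally, $4K/q\le2Lx/q$ because $x\ge2K$.
\end{proof}

\subsection{A hidden parity}

Let $\bar\Psi$ be the upper tail of the standard Normal distribution. Given $A>0$ and $a\in\{\pm1\}^M$, a \emph{coin vector} $\xi\in\{\pm1\}^M$ has independent coordinates with $\E\xi_i=a_iA/\sqrt d$. Put $\chi=\prod_ia_i$.

\begin{lemma}[Hidden parity]\label{le:parity}
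Let $0<q<\theta'<1$ and $\delta\in(0,1)$. There are $A$ and $M$ with $M\bar\Psi(A\sqrt{\theta'})<\delta$ such that the following holds for large $d$. If $a$ is uniform, then no procedure given $\lfloor qd\rfloor$ independent coin vectors guesses $\chi$ with probability above $\frac12+\delta$.
\end{lemma}

\begin{proof}
Let $p=\bar\Psi(A\sqrt q)$ and $M=\lceil p^{-1}\log(1/\delta)\rceil$. As $A\to\infty$, we have $\bar\Psi(A\sqrt{\theta'})/p\to0$. So the first requirement holds for large $A$.

Let $\nu_\pm$ be the law of the observations of one coordinate when $a_i=\pm1$. Their likelihood ratio exceeds $1$ exactly when the observations have a positive sum. The central limit theorem gives $\mathrm{TV}(\nu_+,\nu_-)\to1-2p$. The laws of the whole sample given $\chi=1$ and given $\chi=-1$ differ by
\[
2^{1-M}\sum_a\Big(\prod_ia_i\Big)\bigotimes_i\nu_{a_i}=2^{1-M}(\nu_+-\nu_-)^{\otimes M}.
\]
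Their total variation distance is thus $\mathrm{TV}(\nu_+,\nu_-)^M$, which tends to $(1-2p)^M\le\delta^2$.
\end{proof}

Both hard families below are indexed by $a$. They depend on $a$ only through independent coin vectors, at most one per user, which affect only the trajectories under $v$. A $q$-experiment selects a user before seeing that user's coins. Its whole transcript can therefore be simulated from $\lfloor qd\rfloor$ coin vectors. Hence Lemma~\ref{le:parity} gives property (ii) as soon as the sign of $\Delta$ identifies $\chi$.

\subsection{Amplification}

Fix a monotone auction that is not damped, with seats $0,\dots,h$. Let $b^{\mathrm{lo}}\le b^{\mathrm{hi}}$ differ only in seat $0$ and violate \eqref{eq:damp}. Put
\[
\beta_i=\pi_i(b^{\mathrm{hi}})-\pi_i(b^{\mathrm{lo}}),\qquad\gamma=\sum_{i\ge1}|\beta_i|-\beta_0\in(0,2].
\]
Since $\beta_0\ge0$, we may number the seats so that $\beta_1\ne0$. We use three kinds of pages. Any seat whose occupant is not named is filled from $h+1$ extra campaigns.
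\begin{itemize}
\item A \emph{paying page} has fixed bids under which seat $1$ pays $\mu>0$ on average. One of $b^{\mathrm{lo}}$ and $b^{\mathrm{hi}}$ will do.
\item A \emph{reading page} has a \emph{sender} in seat $0$ and a checkpoint $y$ of that sender. The profile is $b^{\mathrm{hi}}$ if the sender's spend is below $y$, and $b^{\mathrm{lo}}$ otherwise.
\item A \emph{revenue page} works like a reading page, but its sender switches between two profiles whose expected total payments differ by some $\kappa\ne0$. To find them, withdraw the bidders of a paying page one at a time.
\end{itemize}
For each sender we will specify an \emph{intended} bid that depends only on $a$. \emph{Nominal} spends and revenues are sums of expected payments under the intended bids.

\begin{lemma}[Amplifier]\label{le:amp}
Take a pool of $2h+2$ campaigns with nominal spends $x^+$ when $\chi=1$ and $x^-$ when $\chi=-1$. Suppose that $D=x^+-x^-$ initially has one nonzero entry, of size $D_0\ge8(h+1)$. For every $N$, there is a list of $N$ reading pages, the same for both values of $\chi$, such that
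\begin{align}\label{eq:growth}
\|D\|_1=D_0+\gamma t\quad\text{after $t$ pages.}
\end{align}
The list consists of $O(\log(N+1))$ phases. Each phase has one sender $j$, which maximizes $|D_j|$ at its start. It uses the checkpoint $(x^+_j+x^-_j)/2$ and has at most $|D_j|/4$ pages, both evaluated at its start. The intended bid is high exactly when the sender's nominal spend starts below the checkpoint.
\end{lemma}

\begin{proof}
Give $h+1$ campaigns the label $\varepsilon_i=1$ and the others the label $\varepsilon_i=-1$, so that $\varepsilon_iD_i\ge0$ for all $i$. We maintain these inequalities.

Choose the sender $j$ as stated and run $\lfloor|D_j|/4\rfloor$ pages, stopping early if the total reaches $N$. The intended bid is high when $\chi=-\varepsilon_j$. Each page therefore changes the entry of $D$ for the occupant of seat $i$ by $-\varepsilon_j\beta_i$. For the sender, $|D_j|$ falls by $\beta_0\le1$ per page, and $D_j$ keeps its sign.

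Fill each seat $i\ge1$ with a different pool member whose label is the sign of $-\varepsilon_j\beta_i$, or either label if $\beta_i=0$. This is possible because each label has at least $h$ members other than $j$. That occupant's entry grows in absolute value by $|\beta_i|$ per page, which proves \eqref{eq:growth}.

A complete phase has at least $\|D\|_1/(16h+16)$ pages, so it multiplies $\|D\|_1$ by at least $1+\gamma/(16h+16)$. This bounds the number of phases.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{le:arm} to each arm with $y=\log(2/\alpha)$. With probability at least $1-\alpha$, both rescaled revenues are within $dL\psi(\rho)$ of the value $\|\bar S_n\|_1$ for their treatment.

A launch is an arm with share $1$. Integrating the tail bound of Lemma~\ref{le:arm} and using the concavity of $\psi$, we get
\[
\big|\E R(v)-\|\bar S_n\|_1\big|\le dL\,\psi\Big(\frac{K\log(8n)+1}{d}\Big)\le dL\,\psi(\rho),
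\]
and likewise for $w$. Hence $|\hat\Delta-\Delta|\le4dL\psi(\rho)\le dL(6\sqrt\rho+16\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Set $c=|\kappa|\gamma/(400(h+1))$ and $\delta'=\min(\delta/3,\,c(1-q)/9)$. Let $\theta=(1+q)/2$, and fix $\theta'\in(q,\theta)$. Choose an integer $J$ with
\[
\frac{\theta}{1+1/(J\mu^2)}\ge\theta'.
\]
Take $A$ and $M$ from Lemma~\ref{le:parity} for $q,\theta',\delta'$. Put $L=MJ$ and $d_0=\lfloor\theta d\rfloor$. Users arrive one after another, with $L$ slots each. Every campaign has total budget $2dL$, which is never reached, and further checkpoints as introduced below. Steps 1--5 concern treatment $v$.

\emph{Step 1: sensing $a$.} There are $2M$ campaigns $P_{i,s}$, for $i\le M$ and $s=\pm1$. Each of the first $d_0$ users draws a coin vector $\xi$. For each $i$, the user visits $J$ paying pages with $P_{i,-\xi_i}$ in seat $1$.

Let $y_0=J\mu d_0/2$. The spend of $P_{i,s}$ has mean $y_0-sa_iAJ\mu d_0/(2\sqrt d)$ and variance at most $d_0(J^2\mu^2+J)/4$. Its mean is thus at least $A\sqrt{\theta'}-o(1)$ standard deviations away from $y_0$. By the central limit theorem and a union bound, for large $d$ the following has probability at least $1-2\delta'$:
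\begin{align}\label{eq:sense}
\text{for all $i$, $P_{i,a_i}$ has spent less than $y_0-d^{0.4}$, and $P_{i,-a_i}$ more than $y_0$.}
\end{align}
The remaining users visit a fixed list of pages, which does not depend on $a$.

\emph{Step 2: computing $\chi$.} Let $T_1=\lceil d^{0.3}\rceil$ and $T_2=\lceil d^{0.2}\rceil$. For each $z\in\{\pm1\}^M$ with $\prod_iz_i=1$, take a new campaign $G_z$. For each $i$, run $T_1$ reading pages with sender $P_{i,z_i}$, checkpoint $y_0$, and $G_z$ in seat $1$. The intended bid is high exactly when $z_i=a_i$. The nominal spend of $G_z$ is then
\[
T_1\big(M\pi_1(b^{\mathrm{lo}})+\beta_1\,|\{i:z_i=a_i\}|\big).
\]
Let $y_1=T_1(M\pi_1(b^{\mathrm{lo}})+\beta_1(M-\frac12))$. The nominal spend is at least $|\beta_1|T_1/2$ away from $y_1$. It lies on one side of $y_1$ if $z=a$, and on the other side if $z\ne a$.

Take a new campaign $O$. For each $z$, run $T_2$ reading pages with sender $G_z$, checkpoint $y_1$, and $O$ in seat $1$. The intended bid is high exactly when the nominal spend displayed above is below $y_1$. Now $a$ is among the patterns $z$ if and only if $\chi=1$. So the number of high senders depends only on $\chi$, and its two values differ by one. The nominal spend of $O$ therefore depends only on $\chi$, and its two values differ by $D_0=|\beta_1|T_2$.

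\emph{Step 3: amplifying.} Apply Lemma~\ref{le:amp} to $O$ and $2h+1$ new campaigns, with $N=\lfloor(1-q)dL/6\rfloor$. Afterwards, the largest entry of $D$ satisfies $|D_j|\ge\gamma N/(2h+2)$.

\emph{Step 4: separating the revenues.} Consider one more phase, consisting of $T=\lfloor\gamma N/(8h+8)\rfloor\le|D_j|/4$ revenue pages with sender $j$ and the midpoint checkpoint. It changes the difference between the two nominal revenues by $\pm\kappa T$. Either with or without this phase, the nominal revenues of Steps 3--4 for $\chi=\pm1$ differ by at least $|\kappa|T/2$. Fix such a choice.

Steps 2--4 use at most $2N+o(d)\le(d-d_0)L$ slots, and the remaining slots are empty. The number of campaigns is constant, and $K=O(\log d)$.

\emph{Step 5: actual bids equal intended bids.} Generate the payments of Steps 2--4 under the intended bids. They are independent across pages and lie in $[0,1]$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. For every $G_z$, every pool member, and every $N'$, the spend on the first $N'$ pages where that campaign is seated is within $\sqrt{N'}\log d$ of its nominal value. Assume this event and \eqref{eq:sense}. For large $d$, every sender stays on its intended side of its checkpoint:
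\begin{itemize}
\item Each $P_{i,s}$ pays at most $2^MT_1<d^{0.4}$ in Step 2.
\item Each $G_z$ has a margin of $|\beta_1|T_1/2$. Its noise and its payments as a sender total at most $\sqrt{MT_1}\log d+T_2=o(T_1)$.
\item Consider a phase that starts after $t$ pages of Step 3. The sender's noise is at most $\sqrt{2^MT_2+t}\,\log d$, while $|D_j|\ge(|\beta_1|T_2+\gamma t)/(2h+2)$. So the noise is below $|D_j|/4$, uniformly in $t$. The sender pays at most $|D_j|/4$ during the phase, and its margin is $|D_j|/2$.
\end{itemize}
By induction over the slots, the actual bids are the intended ones.

The expected revenue of Step 1 does not depend on $a$, and Step 2 earns $o(d)$. Let $\Lambda_\chi$ be the expected revenue of Step 1 plus the nominal revenue of Steps 3--4. By Hoeffding's inequality again, $R(v)=\Lambda_\chi+o(d)$ with probability at least $1-2\delta'-o(1)$. Moreover,
\[
|\Lambda_+-\Lambda_-|\ge\frac{|\kappa|T}{2}=(1-o(1))\,\frac{|\kappa|\gamma(1-q)dL}{96(h+1)}.
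\]

\emph{Step 6: the baseline.} Among the finitely many profiles used above, take the one with the largest expected total payment. Under $w$, users visit pages with this fixed profile. Choose their number, at most $dL$, so that $\E R(w)$ is within $1$ of $(\Lambda_++\Lambda_-)/2$.

Let $s_\chi$ be the sign of $\Lambda_\chi-\Lambda_{-\chi}$. For large $d$, with probability at least $1-3\delta'$,
\[
s_\chi\,(R(v)-R(w))\ge2c(1-q)dL .
\]
Since $|R(v)-R(w)|\le dL$ always, the choice of $\delta'$ gives $s_\chi\Delta\ge c(1-q)dL$. This proves the bound on $|\Delta|$ and property (i). The sign of $\Delta$ identifies $\chi$, so Lemma~\ref{le:parity} proves (ii).
\end{proof}

For the last claim of Theorem~\ref{thm:main}, note that an equal split treats at most $2d/3$ users with probability tending to one. So (a), with $\alpha=1/d$, shows that damped formats are testable. The markets in (b) have $K\log(8n)=O(\log^2d)$, so the other monotone formats are not.

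\subsection{Stationary second-price markets}

\begin{proof}[Proof of Theorem~\ref{thm:spa}]
We use bids in $\{1,2,3\}$; dividing all amounts by $3$ restores our unit. The reserve is $0$ under $v$ and $3$ under $w$. Choose $\theta\in(q,1)$ and $g'$ with $g<g'<\frac{1-\theta}{1+\theta}$. Choose $0<\delta'\le\delta/2$ with $(1-2\delta')g'-6\delta'\ge g$. Take $A$ and $M$ from Lemma~\ref{le:parity} for $q,\theta,\delta'$, and let $d_0=2\lfloor\theta d/2\rfloor$.

Write $[G|X]$ for a page where $G$ bids $2$ and $X$ bids $1$, each as long as it has money. Under $v$, campaign $G$ pays $1$ if both have money, and otherwise nobody pays. Every user draws a coin vector and has one session, made of the following pages. The campaigns $U$ and $U'$ have budgets $4Ld$ and never run out.
\begin{itemize}
\item \emph{Clock.} One page $[Q|U']$, where $Q$ has budget $d_0$.
\item \emph{Sensors.} A page $[P_i|Q]$ for each $i$ with $\xi_i=-1$, where $P_i$ has budget $d_0/2$. Users skip these pages under $w$.
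\item \emph{Gates.} Fix a circuit of two-input NOR gates that computes $\mathbb I_{[\chi=1]}$ from the bits $\mathbb I_{[a_i=1]}$. Its inputs are the $P_i$, and its output gate is $O$. A gate with inputs $X_1,X_2$ is a campaign $G$ with pages $[G|X_1]$ and $[G|X_2]$. Its budget is set below.
\item \emph{Payoff.} $H$ pages $[U|O]$. On $H'$ of them, $U$ bids $3$ instead of $2$, which changes nothing under $v$.
\end{itemize}
Order each session so that $[G|X]$ precedes all pages on which $X$ can pay. This is possible because the circuit is acyclic.

Consider a launch of $v$. Say that a campaign has \emph{value $1$} if it never runs out. Say that it has \emph{value $0$ with tolerance $s$} if it runs out in a session whose index is within $s$ of $d_0$.

The clock runs out in session $d_0$, and the sensors pay nothing afterwards. So $P_i$ has value $1$ exactly when the first $d_0$ coins $\xi_i$ have a positive sum. With probability $1-o(1)$, each sensor spends $d_0/2+O(d^{2/3})$, and none runs out before session $d_0-d^{2/3}$. By the central limit theorem, with probability at least $1-2\delta'$ these statements hold and every $P_i$ has value $\mathbb I_{[a_i=1]}$, with tolerance $\lceil d^{2/3}\rceil$. Assume this event.

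Give the budget $2(d_0+s)+1$ to a gate whose inputs have tolerance $s$. If both inputs have value $0$, the gate spends at most $2(d_0+s)$, so it has value $1$. Otherwise, by session $t\ge d_0$ it has either run out or paid at least $t+d_0-s$. It then runs out by session $d_0+3s+1$. It cannot run out before session $d_0$, since it pays at most $2$ per session. So the gate computes NOR with tolerance $4s$, and in either case it spends $2d_0+O(s)$.

The circuit has constant depth, so $O$ has value $\mathbb I_{[\chi=1]}$ with tolerance $o(d)$. The clock, sensors and gates together pay $\Gamma d+o(d)$, for a constant $\Gamma$ that depends on neither $a$ nor $H$. Therefore
\[
\frac{R(v)}d=o(1)+\begin{cases}\Gamma+H,&\chi=1,\\ \Gamma+H\theta,&\chi=-1.\end{cases}
\]

Under $w$, only the bids of $3$ meet the reserve, so $R(w)=3H'd$. Take $H'=\lfloor(\Gamma+H(1+\theta)/2)/3\rfloor$. For a large constant $H$ and all large $d$, we have $H'\le H$, and
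\[
\chi\,(R(v)-R(w))\ge g'R(w)
\]
on the event above. Also $R(v)\le Ld\le3R(w)$ always, because $L-H$ does not depend on $H$. Hence $\chi\Delta\ge gR(w)$, and (i) holds. Lemma~\ref{le:parity} gives (ii).
\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:fpa}]
By Theorem~\ref{thm:main}(b), the auction is damped. By \eqref{eq:damp}, withdrawing a seat that pays nothing changes no payment. Withdrawing all such seats shows that a paying seat $j$ pays $\varphi_j(b_j)$. Condition \eqref{eq:damp} also makes total revenue nondecreasing in each bid, so revenue is at least every $\varphi_i(b_i)$. This proves the first claim.

Under truthfulness, a lone bidder pays the same price for all of its winning bids. So each $\varphi_j$ is a nondecreasing function with at most one nonzero value, which is a posted price. By the first claim, the highest accepted price is collected.
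\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:leave}]
Bid vectors are ordered coordinatewise. By the triangle inequality, it suffices to check \eqref{eq:damp} when seat $j$ raises its bid on one impression. Condition on the user reaching that impression. If the raise does not change whether an ad is shown, later payments are unaffected, and the first-price inequality applies.

Otherwise, $j$ now pays some $b\ge p$, and all later expected payments shrink by the factor $1-\eta$. Before the raise, let these be $W_j$ for seat $j$ and $W_{-j}$ in total for the others. Condition \eqref{eq:damp} reads $\eta W_{-j}\le b-\eta W_j$. It holds under the stated bound on $p$, because
\[
\eta(W_j+W_{-j})\le\eta\,\bar b\sum_{i=0}^{N-2}(1-\eta)^i=\bar b\,\big(1-(1-\eta)^{N-1}\big).
\]

Conversely, let $N$ seats target one impression each. This auction is monotone. Let the last $N-1$ seats bid $\bar b$, and move the first from $\emptyset$ to $p$. If $p$ is below the threshold, this violates \eqref{eq:damp}, and Theorem~\ref{thm:main}(b) applies.
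\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $V_s$ be the expected revenue with $s$ entrants, so that each pays $V_s/s$ on average. Removing a uniformly chosen entrant never raises revenue. For $s\ge2$, it spares the top two bids with probability $1-2/s$. Hence $(1-2/s)V_s\le V_{s-1}\le V_s$.

By symmetry, the arrival of an $s$th entrant changes every other entrant's expected payment by the same amount. The left side of \eqref{eq:damp} is therefore $|(1-1/s)V_s-V_{s-1}|$. This is at most $V_s/s$, which is the new entrant's payment. The case $s=1$ is immediate.
\end{proof}

\end{document}
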